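# The Worst-Case Rate of Least Squares for Non-Explosive Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case error of ordinary least squares for identifying a $d$-dimensional linear system of spectral radius at most one from a trajectory of length $T\gtrsim d^2\log T$. In operator norm it is $\sqrt{d/T}+d^2/T$. The upper bound contains no system-dependent constant and improves on the known worst-case rate $d/\sqrt T$. The second term is attained by a direct sum of Jordan blocks. As a consequence, least squares is not minimax optimal for marginally stable systems, and a closed-form alternative beats it by a power of the dimension. Along the way we remove the condition number from persistence of excitation and the log-determinant from the self-normalized martingale bound.

## Notation

The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A signal on the times $0,\dots,T-1$ is stored as a matrix with one column per time, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Integrals are over the unit circle with normalized Lebesgue measure.

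A *filter* is a real rational matrix function $F(z)=\sum_{j\ge0}F_jz^j$. Its *degree* is its McMillan degree. It is *stable* if it has no pole in $|z|\le1$ and *strictly causal* if $F_0=0$. We write $\|F\|_2^2=\sum_j\|F_j\|_F^2$ and $\|F\|_\infty=\sup_{|z|=1}\|F(z)\|$. Causal convolution with $F$ on signals of length $T$ is denoted $\mathcal T_F$, so that $\mathcal T_F\mathcal T_G=\mathcal T_{FG}$.

The constants $c,C$, and those hidden by $\lesssim$, depend only on the sub-Gaussian parameter $K$ below. For a failure probability $\delta\in(0,1)$ we set
$$\ell\triangleq d\log T+\log(1/\delta).$$

## 1 Introduction

Finite-sample system identification aims for guarantees that resemble those of regression with independent data. The tutorial of Ziemann et al. (2023) makes the target explicit: an error proportional to $\sqrt{\text{dimension}/T}$ after a burn-in proportional to the dimension. Since Simchowitz et al. (2018), least squares has been regarded as nearly meeting this target for all non-explosive systems.

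The known guarantees, however, contain the log-determinant of a Gramian. For a fixed system this grows like $\log T$. Over non-explosive systems of bounded norm it can be of order $d^2\log T$, and without a norm bound it is unbounded. We ask how much of this term comes from the analysis and how much from the estimator.

### 1.1 Problem Formulation

Consider
$$X_{t+1}=AX_t+BW_t,\qquad X_0=0,\qquad t=0,\dots,T-1,\tag{1.1}$$
where $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times m}$ and $m\le d$. The following is in force throughout.

**Assumption 1.1.** The spectral radius satisfies $\rho(A)\le1$. The entries of $W_0,\dots,W_{T-1}$ are independent and $K^2$-sub-Gaussian, with mean zero and variance one.

Let $n\le d$ be the degree of the minimal polynomial of $A$. Put $X=[X_0\cdots X_{T-1}]$, $X^+=[X_1\cdots X_T]$, $W=[W_0\cdots W_{T-1}]$ and $V=XX^\top$. Let $P$ be the orthogonal projection onto the row space of $X$. When $B=I$, the ordinary least squares (OLS) estimator satisfies
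$$\widehat A=X^+X^\top V^{-1},\qquad \widehat A-A=\big(WX^\top V^{-1/2}\big)V^{-1/2}.\tag{1.2}$$
The factor in parentheses is the self-normalized term. It has the same singular values as $WP$.

**Problem 1.1.** For $B=I$, determine the worst case of $\|\widehat A-A\|$ over all non-explosive $A$. Can another estimator do better?

### 1.2 The Rate and Where It Comes From

For $T\gtrsim d^2\log T$ we prove, with high probability,
$$\|\widehat A-A\|\lesssim\sqrt{\frac{d\log T}{T}}+\frac{d^2\log T}{T}\quad\text{for every non-explosive }A,$$
$$\|\widehat A-A\|\gtrsim\frac{d^2}{T\log^3T}\quad\text{for an explicit non-explosive }A\text{ with }\|A\|\le2 .$$
Under Gaussian noise no estimator improves on $\sqrt{d/T}$ in the worst case (Simchowitz et al., 2018). The worst-case rate of OLS is therefore $\sqrt{d/T}+d^2/T$ up to logarithms. The familiar first term takes over only when $T$ is about $d^3$.

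The second term has a heuristic explanation. A projection $v^\top X$ is noise passed through a filter of degree at most $d$. Least squares chooses $v$ after seeing the noise, and with $d$ free parameters it can cancel about $d$ Fourier modes. On a band of relative width $d/T$, the filter can have a gain of order $e^{d}$. An amount $d^2/T$ of its mean logarithmic gain is then invisible in the data, and Szegő's formula turns that amount into bias.

### 1.3 Overview

Section 2 collects the tools. Sections 3 and 4 bound the two factors in (1.2) without reference to the system. Section 5 gives the upper bound, which does not follow by multiplying these two estimates. Section 6 gives the lower bound, and Section 7 an estimator without the second term. Proofs are in the appendices.

## 2 Preliminaries: Uniform Concentration and Rational Filters

### 2.1 Hanson–Wright over Algebraic Families

Stack the noise into a vector $w$, and suppose $d\le T$. A *family with $s$ parameters* is a set of matrices contained in the image of a polynomial map on $\mathbb R^s$ of degree at most $CT$. The coefficients of the map may be arbitrarily large, which is why no condition number will appear.

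**Lemma 2.1.** Fix a family with $s$ parameters and let $\lambda=s\log T+\log(1/\delta)$. With probability at least $1-\delta$, every $M$ in the family satisfies
$$\tfrac12\|M\|_F^2-C\lambda\|M\|^2\le|Mw|^2\le2\|M\|_F^2+C\lambda\|M\|^2\tag{2.1}$$
and, if the matrices are square,
$$|w^\top Mw-\operatorname{tr}M|\lesssim\sqrt\lambda\,\|M\|_F+\lambda\|M\|.\tag{2.2}$$

### 2.2 Normalizing a Filter

A stable filter $F$ of degree at most $\nu$ satisfies
$$\|\mathcal T_F\|\le\|F\|_\infty,\qquad\sum_jj\|F_j\|_F^2\le\nu\|F\|_\infty^2,\qquad0\le T\|F\|_2^2-\|\mathcal T_F\|_F^2\le\nu\|F\|_\infty^2.\tag{2.3}$$
The middle sum is the squared Frobenius norm of the Hankel operator of $F$, which has rank at most $\nu$ and norm at most $\|F\|_\infty$. The last estimate follows from the middle one.

For a filter $h$ define
$$\mathcal I(h)\triangleq\int\log\det(I+hh^*).$$
Suppose $h$ is stable and strictly causal, with degree at most $\nu$. Let $G$ be the whitening filter of the steady-state Kalman filter for the output of $h$ observed in unit white noise. This is the normalized left coprime factorization (Anderson and Moore, 1979; Vidyasagar, 1988). It has these properties:

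- $G$ and $G^{-1}$ are stable, and $G(0)\succ0$.
- $G$ and $F\triangleq Gh$ have degree at most $\nu$.
- $G(I+hh^*)G^*=I$ on the unit circle.

We call $G$ the *normalizer* of $h$. Szegő's formula reads $-2\log\det G(0)=\mathcal I(h)$. Hence
$$\|G\|_\infty,\|F\|_\infty\le1,\qquad\|F\|_2^2\le\mathcal I(h),\qquad\|I-G\|_2^2\le2\operatorname{tr}(I-G(0))\le\mathcal I(h).\tag{2.4}$$

The next lemma limits the logarithmic gain that a filter can concentrate on a small set of frequencies.

**Lemma 2.2.** Let $h$ be a filter of degree at most $\nu$, and let $a>0$ and $\varepsilon\le1/4$. If $\int\min(\|h\|_F^2,a)\le a\varepsilon$, then $\mathcal I(h)\lesssim(a+\nu)\varepsilon$.

### 2.3 Notes

Lemma 2.1 combines the Hanson–Wright inequality (Rudelson and Vershynin, 2013) with the sign-pattern count of Warren (1968), used as in Goldberg and Jerrum (1995). Lemma 2.2 is a Calderón–Zygmund argument resting on the bounded mean oscillation of the logarithm (Garnett, 1981, Chapter VI).

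## 3 Persistence of Excitation without a Condition Number

Let $H(z)=z(I-zA)^{-1}B$, so that $X=\mathcal T_HW$. Let $\Gamma_k=\sum_{j<k}A^jBB^\top(A^j)^\top$.

**Theorem 3.1.** Suppose $T\ge Cn\ell$. With probability at least $1-\delta$,
$$T\int\min(|v^\top H|^2,1)\lesssim|v^\top X|^2+\ell\qquad\text{for all }v\in\mathbb R^d,\tag{3.1}$$
$$V\succeq cT\,\Gamma_k\qquad\text{for all }1\le k\le T/(n\ell),\tag{3.2}$$
$$X_tX_t^\top\preceq C\frac{n\ell}{T}V\qquad\text{for all }0\le t\le T.\tag{3.3}$$

Inequality (3.1) says that in every direction the data carry the energy of the filter, except possibly on a set of frequencies of measure about $\ell/T$. The other two statements follow from it through Lemma 2.2.

### 3.1 Notes

Theorem 3.1 of Ziemann et al. (2023) requires $T/k\gtrsim d\log C_{\mathsf{sys}}+\log(1/\delta)$, where $C_{\mathsf{sys}}$ is a condition number. That result covers general causal processes. Ours is restricted to time-invariant systems, for which it removes the condition number altogether.

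## 4 The Self-Normalized Term without a Log-Determinant

**Theorem 4.1.** Suppose $T\ge Cn\ell$. With probability at least $1-\delta$,
$$\|WP\|_F^2\lesssim d\ell .$$

For Gaussian noise and $B=I$, the left side is twice the log-likelihood ratio of $\widehat A$ against $A$. For a fixed stable system it converges to a chi-squared variable with $d^2$ degrees of freedom. Theorem 4.1 shows that this size is never exceeded by more than a logarithm, whatever the non-explosive system.

### 4.1 Notes

The method of mixtures (Abbasi-Yadkori, 2013; Ziemann et al., 2023, Theorem 4.1) bounds the same quantity by $d$ times a log-determinant. That product can be of order $d^3\log T$. Since Theorems 3.1 and 4.1 allow any $B$, they also apply to the ARX models of the tutorial written in companion form.

## 5 An Upper Bound for Least Squares

From now on $B=I$.

**Theorem 5.1.** Suppose $T\ge Cd\ell$. With probability at least $1-\delta$,
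$$\|\widehat A-A\|\lesssim\sqrt{\frac\ell T}+\frac{d\ell}{T}\qquad\text{and}\qquad\|\widehat A-A\|_F^2\lesssim\frac{d\ell}{T}.$$

**Dependence on the system.** There is none. In particular, neither the rate nor the burn-in involves $\|A\|$.

**Proof outline.** The Frobenius bound follows from (1.2), (3.2) and Theorem 4.1. For the operator norm, take unit vectors $u,q$ and write
$$T\,u^\top(\widehat A-A)q=\langle u^\top W,\varphi\rangle,\qquad\varphi\triangleq Tq^\top V^{-1}X.\tag{5.1}$$
The bias is carried by a small set of frequencies. The next lemma shows that $\varphi$ cannot concentrate on that set.

**Lemma 5.1.** Suppose $T\ge Cd\ell$. With probability at least $1-\delta$, for every unit vector $q$ there is a stable, strictly causal filter $\kappa$ of degree at most $d$ such that
$$\|\kappa\|_\infty\lesssim1\qquad\text{and}\qquad|\varphi-\mathcal T_\kappa W|^2\lesssim d\ell .$$

### 5.1 Notes

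Lai and Wei (1983) proved consistency of least squares for general scalar autoregressions. The finite-sample bounds of Simchowitz et al. (2018), Sarkar and Rakhlin (2019) and Ziemann et al. (2023) give a worst-case rate of $d/\sqrt T$, up to logarithms, over non-explosive systems of bounded norm. Jedra and Proutiere (2022) obtain the optimal rate for stable systems after a system-dependent burn-in. Zhou and Tu (2026) sharpen the instance dependence for stable systems and for many trajectories.

## 6 A Matching Lower Bound

Let $J_n$ be the $n\times n$ matrix with ones on the diagonal and the first subdiagonal. The system $A=J_n\otimes I_r$ consists of $r$ independent chains of $n$ integrators. It has $\rho(A)=1$ and $\|A\|\le2$, and noise enters every state.

**Theorem 6.1.** There is a constant $C_0$ such that the following holds. Let $A=J_n\otimes I_r$ and $d=nr$, where $r\ge C_0\log^2T$ and $T\ge C_0d^2\log T$. With probability at least $1-2/T$,
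$$\|\widehat A-A\|\gtrsim\frac{d^2}{rT\log T}\qquad\text{and}\qquad\|WP\|^2\gtrsim\frac{d^2}{r\log^3T}.$$

**Dependence on the dimension.** The choice $r=\lceil C_0\log^2T\rceil$ gives the lower bound of Section 1.2. At $T\asymp d^2\log d$, the error is still at least of order $\log^{-4}d$.

**The self-normalized term.** By the second inequality, the log-determinant in the usual operator norm bound cannot be replaced by $d$ times a power of $\log T$. Up to logarithms, Theorem 4.1 is sharp even for the operator norm.

**Proof outline.** The true matrix has determinant one. We show that $|\det\widehat A|$ falls short of one by about $d^2/T$, and that only $r$ columns of $\widehat A-A$ can account for this. The first part uses a classical theorem on triangular truncation (Gohberg and Krein, 1970, Chapter III): the singular values of every real nilpotent matrix $L$ satisfy
$$\sigma_j(L)\le C\,\|L+L^\top\|_*/j,\qquad j\ge1,\tag{6.1}$$
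with a universal constant $C$.

### 6.1 Notes

OLS is inconsistent when an explosive eigenvalue has geometric multiplicity larger than one (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). That fact suggested our example: over a finite horizon, repeated long Jordan blocks behave like repeated explosive modes. Naeem and Pajic (2023) drew attention to the poor behavior of OLS for large stable Jordan blocks. The hardness results of Tsiamis and Pappas (2021) have a different cause, namely poor excitation, and apply to all estimators.

## 7 Beyond Least Squares

Set $X_{-1}=X_{-2}=0$. Let $\bar X_t$ stack $X_t$, $X_{t-1}$ and $X_{t-2}$, and let $\bar V=\sum_{t<T}\bar X_t\bar X_t^\top$. View $\bar V^{-1}$ as a $3\times3$ array of $d\times d$ blocks and define
$$\widetilde A\triangleq-T\,(\bar V^{-1})_{12}.$$
Equivalently, regress on two lags and multiply the first coefficient on the left by the inverse of the residual covariance.

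**Theorem 7.1.** Suppose $T\ge Cd\ell$. With probability at least $1-\delta$,
$$\|\widetilde A-A\|\lesssim(1+\|A\|)\sqrt{\ell/T}.$$

This settles the second half of Problem 1.1. On the class $\{\rho(A)\le1,\ \|A\|\le2\}$, OLS is worse than $\widetilde A$ by a power of $d$ whenever $d^2\log d\lesssim T\le d^{3-\epsilon}$. At the lower end of this range, $\widetilde A$ has error $O(d^{-1/2})$ while OLS can have error $\Omega(\log^{-4}d)$.

### 7.1 Notes

Reading parameters from an inverse covariance goes back to Cleveland (1972), and fitting a redundant lag to Toda and Yamamoto (1995). Unlike OLS, $\widetilde A$ uses the fact that the noise covariance is known. We do not know whether the term $d^2/T$ can be avoided when it is unknown. We also leave open the exact powers of $\log T$ and the range $T\ll d^2\log T$.

## A Proofs for Section 2

**Proof of Lemma 2.1.** Inequality (2.1) follows from (2.2) applied to the family $M^\top M$, so we prove (2.2). Let $N=mT\le T^2$. After adding one parameter the family is a cone, and it suffices to treat $\|M\|=1$.

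Partition the set of $N\times N$ matrices with entries in $[-1,1]$ into cubes of side $N^{-3}$. The cube containing $M$ is determined by the signs of $O(N^5)$ polynomials in the parameters. By Warren's theorem, $p\ge s$ polynomials of degree at most $D$ in $s$ variables realize at most $(8eDp/s)^s$ sign patterns, zeros included. So the normalized family meets at most $T^{Cs}$ cubes.

Choose one member from each of these cubes. For fixed $M$, the Hanson–Wright inequality gives
$$|w^\top Mw-\operatorname{tr}M|\lesssim\sqrt t\,\|M\|_F+t\|M\|$$
with probability at least $1-2e^{-t}$. A union bound with $t=C\lambda$ proves (2.2) for the chosen members, and also gives $|w|^2\lesssim N+\lambda$. Every other member is within $N^{-2}$ of a chosen one in Frobenius norm. This changes the left side of (2.2) by at most $N^{-2}(|w|^2+N)\lesssim\lambda$. ∎

**Proof of Lemma 2.2.** Let $\Lambda=\log\det(I+hh^*)$, so that $0\le\Lambda\le\|h\|_F^2$. On the circle, $\det(I+hh^*)$ is a rational function of degree at most $2\nu$. Thus $\Lambda$ is a constant plus a signed sum of at most $4\nu$ functions $\log|z-z_i|$. The mean oscillation of each of these on any arc is bounded by a universal constant. Hence that of $\Lambda$ is at most $C\nu$.

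The set $S=\{\|h\|_F^2>a\}$ has measure at most $\varepsilon\le1/4$, and $\int_{S^c}\Lambda\le a\varepsilon$. Consider the maximal dyadic arcs in which $S$ has density greater than $1/4$. They cover $S$ up to a null set and have total measure at most $4\varepsilon$.

By maximality, $S$ has density at most $1/2$ in each of them. So $\Lambda\le a$ on half of each arc, and the mean of $\Lambda$ on the arc is at most $a+2C\nu$. Summing over the arcs proves the claim. ∎

## B Proofs of Theorems 3.1 and 4.1

**The good event.** We apply Lemma 2.1 to two kinds of families.

- *Small families* are built from fixed matrices, a bounded number of vectors in $\mathbb R^d$, and operators $\mathcal T_g$ with $g$ scalar of degree at most $d$. Write $g=a/b$ with $b(0)=1$. Its Taylor coefficients up to order $T$ are polynomials of degree at most $T+1$ in the coefficients of $a$ and $b$. These families have $O(d)$ parameters, so $\lambda\lesssim\ell$.
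- *Large families* consist of all $\mathcal T_F$, or all $\mathcal T_F^\top$, where $F$ has a given size at most $d\times d$ and degree at most $2d$. A state-space realization gives $O(d^2)$ parameters, so $\lambda\lesssim d\ell$.

Only $O(T)$ families occur below, and we work on the event of probability $1-\delta$ where Lemma 2.1 holds for all of them. The filters may therefore depend on the data. On the same event, $\|WW^\top-TI\|\le T/4$ and $|W_{T-1}|^2\lesssim\ell$. We will often use that $\operatorname{tr}\mathcal T_F=0$ when $F$ is square and strictly causal.

**Reduction to stable systems.** In Appendices B, C and E we assume $\rho(A)<1$. For general $A$, drive the systems $(1-1/j)A$ with the same noise. With probability at least $1-\delta$, the conclusions hold for infinitely many $j$, and they pass to the limit. For (3.1) this is dominated convergence. Theorem 4.1 passes in the form (B.2) below. The error bounds pass because (3.2) keeps the Gram matrices invertible.

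Throughout, put $\xi\triangleq n\ell/T$. It is smaller than any prescribed constant once $C$ is large.

**Proof of Theorem 3.1.** The row filter $h=v^\top H$ has degree at most $n$. Let $g$ be its normalizer, and put $f=gh$ and $y=v^\top X$. Then $\mathcal T_fW=\mathcal T_gy$, so $|\mathcal T_fW|\le|y|$. By (2.3) and (2.1) for a small family,
$$T\|f\|_2^2\le\|\mathcal T_f\|_F^2+n\le2|y|^2+C\ell .$$
Since $|f|^2=|h|^2/(1+|h|^2)\ge\frac12\min(|h|^2,1)$ on the circle, this proves (3.1).

Now suppose $|y|^2\le\ell$. Lemma 2.2 with $a=1$ gives $\mathcal I(h)\lesssim\xi$. Hence
$$\|f\|_2^2\lesssim\ell/T,\qquad-\log g(0)\lesssim\xi,\qquad\|1-g\|_2^2\lesssim\xi.\tag{B.1}$$
The function $-\log|g|$ is nonnegative and harmonic in the disc. If $k\le1/\xi$, Harnack's inequality gives $-\log|g|\lesssim k\xi\le1$ on $|z|=e^{-1/k}$. Therefore
$$v^\top\Gamma_kv\le e^2\int|h(e^{-1/k}z)|^2\lesssim\|f\|_2^2\lesssim\ell/T .$$
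This holds whenever $v^\top Vv\le\ell$, and (3.2) follows by homogeneity.

For (3.3), extend $y$ by $y_T=v^\top X_T$. For $t\le T$,
$$y_t=\sum_{j=1}^tf_jW_{t-j}+\sum_{j=0}^t(1-g)_j\,y_{t-j}.$$
By (2.1) for a small family, the first sum is at most $C\sqrt\ell\,\|f\|_2\lesssim\sqrt{\xi\ell}$ in absolute value. By Cauchy–Schwarz, the second is at most $C\sqrt\xi(\sqrt\ell+|y_T|)$. Taking $t=T$ first and absorbing the term $|y_T|$, we obtain $y_t^2\lesssim\xi\ell$ for all $t\le T$. Homogeneity gives (3.3). ∎

**Proof of Theorem 4.1.** Let $M\in\mathbb R^{m\times d}$ satisfy $\|MX\|_F^2\le d\ell$, and put $h=MH$. Apply (3.1) to $v=M^\top\gamma/\sqrt d$ and average over an auxiliary vector $\gamma\sim N(0,I_m)$.

A nonnegative Gaussian quadratic form $Q$ has $\mathbf EQ^2\le3(\mathbf EQ)^2$. By the Paley–Zygmund inequality, $\mathbf E\min(Q,1)\gtrsim\min(\mathbf EQ,1)$. Using this at each frequency,
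$$T\int\min(\|h\|_F^2/d,1)\lesssim\|MX\|_F^2/d+\ell\lesssim\ell .$$
Lemma 2.2 with $a=\nu=d$ gives $T\mathcal I(h)\lesssim d\ell$.

Let $G$ be the normalizer of $h$ and $F=Gh$. Then
$$\langle W,MX\rangle=\langle W,\mathcal T_FW\rangle+\langle\mathcal T_{I-G}^\top W,MX\rangle .$$
By (2.3) and (2.4), both $\mathcal T_F$ and $\mathcal T_{I-G}$ have operator norm at most $2$ and squared Frobenius norm at most $Cd\ell$. Also, $F$ is strictly causal. Lemma 2.1 for large families bounds each of the two terms by $Cd\ell$. By homogeneity,
$$\langle W,MX\rangle\lesssim\sqrt{d\ell}\,\|MX\|_F\qquad\text{for all }M.\tag{B.2}$$
Choosing $M$ with $MX=WP$ finishes the proof. ∎

## C Proof of the Upper Bound

**Proof of Lemma 5.1.** We use the Yule–Walker fit. Let $e\in\mathbb R^T$ be the last coordinate vector and put
$$X^\flat=[X_1\cdots X_{T-1}\ \ 0]=AX+W-X_Te^\top .$$
Write $X^\flat=A^\flat X+\Omega$, where $A^\flat=X^\flat X^\top V^{-1}$ and $\Omega=(W-X_Te^\top)(I-P)$. Because $X_0=0$, we have $X^\flat(X^\flat)^\top=V$. Thus
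$$V=A^\flat V(A^\flat)^\top+\Omega\Omega^\top.\tag{C.1}$$

On the good event, $|a^\top W-be^\top|^2\ge\frac12(T|a|^2+b^2)$ for all $a\in\mathbb R^d$ and $b\in\mathbb R$. Moreover $\|WP\|^2\lesssim d\ell$ by Theorem 4.1, and $|Pe|^2=X_{T-1}^\top V^{-1}X_{T-1}\lesssim\xi$ by (3.3). Since $T\ge Cd\ell$, it follows that
$$\Omega\Omega^\top\succeq\tfrac14(TI+X_TX_T^\top).\tag{C.2}$$
In particular, (C.1) implies $\rho(A^\flat)<1$.

Let $v=TV^{-1}q$ and $\kappa(z)=zv^\top(I-zA^\flat)^{-1}$. On the unit circle, $\kappa A^\flat=\bar z\kappa-v^\top$. Multiplying (C.1) by $\kappa$ and $\kappa^*$ gives
$$\kappa\Omega\Omega^\top\kappa^*=2\operatorname{Re}(\bar z\kappa Vv)-v^\top Vv\le2T|\kappa| .$$
By (C.2), $\|\kappa\|_\infty\le8$ and $\|\kappa X_T\|_\infty\le8\sqrt T$.

Finally, $X_{t+1}=A^\flat X_t+\Omega_t$ for $t\le T-2$, so $\varphi=v^\top X=\mathcal T_\kappa\Omega$. Strict causality gives $\mathcal T_\kappa(X_Te^\top)=0$. Hence
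$$\varphi-\mathcal T_\kappa W=-\mathcal T_\kappa(WP)+\mathcal T_{\kappa X_T}(e^\top P).$$
The norm of the right side is at most $8\|WP\|_F+8\sqrt T\,|Pe|\lesssim\sqrt{d\ell}$. ∎

**Proof of Theorem 5.1.** It remains to bound (5.1). By (3.2), $|\varphi|^2=T^2q^\top V^{-1}q\lesssim T$. Let $\alpha=|\varphi|/\sqrt\ell$ and $h=v^\top H/\alpha$, with $v$ as above. The normalizer $g$ of $h$ and the filter $f=gh$ satisfy (B.1). Decompose
$$\langle u^\top W,\varphi\rangle=\alpha\langle W,\mathcal T_{uf}W\rangle+\langle W,\mathcal T_{u(1-g)\kappa}W\rangle+\langle\mathcal T_{u(1-g)}^\top W,\ \varphi-\mathcal T_\kappa W\rangle .$$

The operator in the first term belongs to a small family. It has trace zero, norm at most one and squared Frobenius norm at most $C\ell$. By (2.2), this term is $O(\alpha\ell)=O(\sqrt{\ell T})$.

The operator in the second term belongs to a large family. It has trace zero, bounded norm and squared Frobenius norm at most $CT\|1-g\|_2^2\lesssim d\ell$. This term is $O(d\ell)$.

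In the third term both factors have norm $O(\sqrt{d\ell})$, by (2.1) and Lemma 5.1. All three estimates are uniform in $u$ and $q$. Dividing by $T$ proves the theorem. ∎

## D Proof of the Lower Bound

We work on the event of Appendix B with $\delta=1/T$, so that $\ell\asymp d\log T$. The implied constants below do not depend on $C_0$, which is taken large. Put
$$\Delta=\widehat A-A,\qquad Y=V^{-1/2}X,\qquad Z=V^{-1/2}W,\qquad\beta=V^{-1/2}X_T,\qquad\theta=T\operatorname{tr}V^{-1}.$$
The rows of $Y$ are orthonormal. Theorems 3.1 and 4.1 give
$$\|Z\|\lesssim1,\qquad\|Z\|_F^2\lesssim\theta,\qquad\|WY^\top\|_F^2\lesssim d\ell,\qquad|\beta|^2\lesssim\xi\lesssim\frac{d^2}{C_0T\log T}.\tag{D.1}$$

**Step 1: $\theta\gtrsim d^2/(T\log T)$.** Write $V^{-1/2}AV^{1/2}=I+L$, where $L$ is nilpotent. The matrix $Y^+=V^{-1/2}X^+$ satisfies
$$Y^+=(I+L)Y+Z,\qquad Y^+(Y^+)^\top=I+\beta\beta^\top .$$
In particular $\|I+L\|\lesssim1$. Expanding the second identity,
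$$L+L^\top+LL^\top=\beta\beta^\top-ZZ^\top-(I+L)YZ^\top-ZY^\top(I+L)^\top .$$
We have $\|ZY^\top\|_*\le\|V^{-1/2}\|_F\|WY^\top\|_F$. So the right side has nuclear norm at most $C\eta$, where
$$\eta\triangleq|\beta|^2+\theta+\sqrt{\theta d\ell/T}.$$
Since $\operatorname{tr}L=0$, taking traces gives $\|LL^\top\|_*\lesssim\eta$. Hence $\|L+L^\top\|_*\lesssim\eta$. By (6.1), there is a matrix $Q$ with $\lceil d/2\rceil$ orthonormal rows such that $\|QL\|\lesssim\eta/d$.

We now show that this many orthonormal signals cannot all vary slowly. Split the time axis into at most $d/4$ intervals of length at most $b=\lceil8T/d\rceil$. Let $\Pi$ be the projection onto signals that are constant on each interval. Define the matrix $R$ by $(yR)_t=\sum_{s\le i<t}y_i$, where $s$ is the start of the interval containing $t$. Then $\|R\|\le b$ and $\|R\|_F^2\le Tb$.

By the Hanson–Wright inequality and a $1/4$-net of the unit sphere, with probability at least $1-1/T$,
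$$\|WR\|^2\lesssim Tb+(d+\log T)b^2\lesssim T^2/d .$$
The rows of $Y-(Y^+-Y)R$ are constant on each interval, and $Y^+-Y=LY+Z$. As $\Pi$ has rank at most $d/4$,
$$\frac d4\le\|QY(I-\Pi)\|_F^2\le2\|QLYR\|_F^2+2\|V^{-1/2}\|_F^2\|WR\|^2\lesssim\frac{\eta^2T^2}{d^3}+\frac{\theta T}{d}.$$
Because $\theta\le\eta$, this forces $\eta\gtrsim d^2/T$. By (D.1), the term $|\beta|^2$ in $\eta$ can be absorbed. Thus $\theta+\sqrt{\theta d^2\log T/T}\gtrsim d^2/T$, which proves the claim.

**Step 2: the determinant is too small.** The residuals $\widehat W=W(I-P)$ satisfy $\widehat W\widehat W^\top\succeq TI/2$ by Theorem 4.1. They also satisfy
$$V+X_TX_T^\top=\widehat AV\widehat A^\top+\widehat W\widehat W^\top .$$
For $M\succeq0$ we have $\det M\le\exp\operatorname{tr}(M-I)$. Therefore
$$(\det\widehat A)^2=\det\big(I+\beta\beta^\top-V^{-1/2}\widehat W\widehat W^\top V^{-1/2}\big)\le e^{|\beta|^2-\theta/2}\le e^{-\theta/4},\tag{D.2}$$
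where the last inequality uses Step 1 and (D.1).

**Step 3: only the first $r$ columns matter.** Let $E_j=e_j\otimes I_r$ select the $j$-th level of the chains. We claim that
$$\|V^{-1/2}E_j\|\lesssim(4\xi)^j/\sqrt{n\ell},\qquad j=1,\dots,n.\tag{D.3}$$
Let $v^\top Vv\le\ell$, and put $v_j=E_j^\top v$ and $\zeta=z/(1-z)$. The filter
$$p(z)\triangleq\sqrt n\,v^\top H(z)E_1=\sqrt n\sum_{j=1}^nv_j^\top\zeta^j$$
has degree at most $n$. By (3.1), $\int\min(|p|^2,n)\lesssim n\ell/T$. Lemma 2.2 with $a=n$ shows that $\Lambda=\log(1+|p|^2)$ has mean $O(\xi)$ on the unit circle.

The function $\Lambda$ is nonnegative and subharmonic on the Riemann sphere away from $z=1$, where its singularity is at most logarithmic. Its mean over $|z|=s$ is thus continuous in $s$, nondecreasing for $s\le1$ and nonincreasing for $s\ge1$. All these means are $O(\xi)$.

Let $|z_0-1|=2\xi$. The disc of radius $\xi$ about $z_0$ avoids $1$ and lies in an annulus of width $2\xi$. The area integral of $\Lambda$ over that annulus is $O(\xi^2)$. By the sub-mean value property, $\Lambda(z_0)\lesssim1$.

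So $|p|\lesssim1$ on the circle $|\zeta+1|=1/(2\xi)$. By the maximum principle, the same bound holds on $|\zeta|\le1/(4\xi)$. Cauchy's estimate gives $\sqrt n\,|v_j|\lesssim(4\xi)^j$, which is (D.3).

**Step 4: conclusion.** Since $\Delta=WY^\top V^{-1/2}$, (D.1) and (D.3) give
$$\|\Delta E_j\|_*\le\|WY^\top\|_F\,\sqrt r\,\|V^{-1/2}E_j\|\lesssim r(4\xi)^j .$$
We have $\Delta A^{-1}=\sum_j\Delta E_jE_j^\top A^{-1}$ and $\|E_j^\top A^{-1}\|=\sqrt j$. It follows that
$$\|\Delta A^{-1}\|_*\le Cr\xi=Cd\ell/T\le\tfrac12\qquad\text{and}\qquad\|\Delta A^{-1}\|_*\le r\|\Delta\|+Cr\xi^2 .$$
The moduli of the eigenvalues of a matrix sum to at most its nuclear norm. As $\det A=1$, the first bound yields
$$|\det\widehat A|=|\det(I+\Delta A^{-1})|\ge\exp(-2\|\Delta A^{-1}\|_*).$$
Comparing with (D.2), we get $r\|\Delta\|\ge\theta/16-Cr\xi^2$. The assumptions on $r$ and $T$ give
$$r\xi^2\lesssim\frac{d^4\log^2T}{rT^2}\le\frac{d^2}{C_0^2T\log T}.$$
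Step 1 now shows $\|\Delta\|\gtrsim d^2/(rT\log T)$.

Finally, summing (D.3) over $j$ gives $\|V^{-1/2}\|\lesssim\sqrt{n\ell}/T$. Therefore
$$\|WP\|^2\ge\frac{\|\Delta\|^2}{\|V^{-1}\|}\gtrsim\frac{d^2}{r\log^3T}.\qquad∎$$

## E Proof of Theorem 7.1

The process $\bar X_t$ has the form (1.1) in dimension $3d$, with the same spectral radius and with input matrix $\bar B=[I\ 0\ 0]^\top$. Its three-step Gramian is positive definite. We use the good event and Theorem 3.1 for this system. In particular, $\bar V$ is invertible and $\bar V\succeq cT\bar B\bar B^\top$, so $\|(\bar V^{-1})_{11}\|\lesssim1/T$.

Put $\sigma=1+\|A\|$. For a unit vector $u$, let $\psi(z)=u^\top(z^2I-zA^\top)$ and $s=\mathcal T_\psi W$. Then $\|\psi\|_\infty\le\sigma$ and
$$s_t=u^\top\big(-A^\top X_t+(I+A^\top A)X_{t-1}-AX_{t-2}\big).\tag{E.1}$$
We claim that for all such $u$ and all $v=(v_1,v_2,v_3)\in\mathbb R^{3d}$, the signal $y=v^\top\bar X$ satisfies
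$$|\langle y,s\rangle-Tv_2^\top u|\lesssim\sigma\sqrt\ell\,|y|.\tag{E.2}$$

Normalize $|y|^2=\ell$. The filter generating $y$ is $h=(v_1+zv_2+z^2v_3)^\top H$. Its normalizer $g$ and $f=gh$ satisfy (B.1). On the unit circle $\psi^*=\bar z^2(I-zA)u$, so the poles of $h$ cancel in the product
$$h\psi^*=(\bar zv_1+v_2+zv_3)^\top u .$$
This trigonometric polynomial of degree one is bounded by $\sigma$ on $\{|h|\le1\}$. By (3.1), that set has measure at least $3/4$. Interpolating at three well-separated points of the set shows $|h\psi^*|\lesssim\sigma$ on the whole circle.

Let $D=I-\mathcal T_g^\top\mathcal T_g$. Then
$$\langle y,s\rangle=\langle\mathcal T_fW,\mathcal T_{g\psi}W\rangle+\langle y,Ds\rangle .$$
We have $0\preceq D\preceq I$. By (2.3) and $|g|^2+|f|^2=1$,
$$\|D\|_F^2\le\operatorname{tr}D\le T\|f\|_2^2+3d\lesssim\ell .$$
By (2.1) for a small family, $|Ds|\lesssim\sigma\sqrt\ell$. So the second term is $O(\sigma\ell)$.

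By (2.2) for a small family, the first term is within $C\sigma\ell$ of $\operatorname{tr}(\mathcal T_f^\top\mathcal T_{g\psi})$. This trace differs from $T\int f(g\psi)^*$ by at most $\sum_jj|f_j||(g\psi)_j|$, which is $O(\sigma d)$ by (2.3) and Cauchy–Schwarz. Finally,
$$T\int f(g\psi)^*=T\int(1-|f|^2)\,h\psi^*=Tv_2^\top u+O(\sigma\ell).$$
This proves (E.2).

Now take $v=T\bar V^{-1}\bar Bq$ for a unit vector $q$. Then $|y|^2=T^2q^\top(\bar V^{-1})_{11}q\lesssim T$ and $v_2^\top u=-q^\top\widetilde Au$. By (E.1), $\langle y,s\rangle=-Tq^\top Au$. So (E.2) reads
$$T\,|q^\top(\widetilde A-A)u|\lesssim\sigma\sqrt{\ell T}.$$
Taking the supremum over $u$ and $q$ completes the proof. ∎
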